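# Random Leakage Games: The Privacy of a Hidden Choice among Unrelated Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who conceals which of several programs he runs can be far more private than any one of them. The standard examples use programs designed to cancel each other's leakage. In this paper we ask what a hidden choice is worth when the programs are unrelated. We consider the DP-game in which each of $m$ programs reports an $n$-valued result under its own random relabeling, and we determine its value, including the leading constant, from $m\approx 2n\ln n$ to $m\approx 2n^2$. For noiseless programs, the value drops at $2n\ln n$ from infinity to about $2.446$. It then follows a Poisson large-deviation law, and finally an explicit Gaussian curve that reaches zero at $2n^2$. For $m\le n^{2-c}$ we also solve the QIF-game for Bayes vulnerability, and show that one strategy is asymptotically optimal in both games.

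## 1 Introduction

One way to protect a secret is to keep the attacker uncertain about the system that processes it. Alvim, Chatzikokolakis, Kawamoto and Palamidessi [1] model this defense by *information leakage games*. The actions of a defender and an attacker select a channel, and the utility is its vulnerability (*QIF-games*) or its level of differential privacy (*DP-games*). If the defender's choice is hidden, the attacker faces a mixture of channels, which may leak much less than its components.

Their *binary-sum game* shows the effect at its strongest. Given a secret bit $x$ and an attacker's bit $a$, one program returns $x\oplus a$ and another returns its complement. Each reveals $x$, while a hidden fair coin between them reveals nothing. These two programs, however, were written to cancel each other. *How much privacy does a hidden choice provide among programs that were produced independently?*

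To isolate this question, we let the sum range over $n$ values and let each of $m$ programs report it under an independent random permutation. The defender can undo the permutation, so all programs serve him equally well. They also leak equally, so the table of pure-strategy utilities is constant. Any gain is therefore due to the non-linearity of information. Table 1 summarizes the answer.

| Number $m$ of programs | Asymptotic value of the DP-game |
|---|---|
| below $2n\ln n$ | $\infty$ |
| just above $2n\ln n$ | about $2.446$ |
| $n\ln n\ll m\ll n^2$ | $\sqrt{8(n/m)\ln(n^2/m)}$ |
| $m=\rho n^2$, $0<\rho<2$ | $2K(\rho)\sqrt{n/m}$, about $1.31/\sqrt n$ at $\rho=1$ |
| $2n^2$ or more | $o(1/\sqrt n)$ |

*Table 1. The noiseless game. The function $K$ is defined in Section 3.2.*

### 1.1 Contributions

- We determine the value of the random DP-game, with matching upper and lower bounds, for any amount of randomized response inside the programs (Theorem 3).
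- For $m\le n^{2-c}$ we construct explicit near-optimal strategies and show that they also solve the QIF-game for Bayes vulnerability (Corollary 4).
- For $m$ near $n^2$ we show that random permutations behave like Gaussian vectors in the underlying minimax problem. This holds although the utility is a worst case over all channel entries.

### 1.2 Related work

The papers [1, 2] establish equilibria, algorithms and comparisons between kinds of leakage games. The general bound of [1] on a DP-game is the largest pure-strategy utility, which does not improve with $m$. We know of no earlier computation of the value of a random leakage game. Random ciphers go back to Shannon [18], and random matrix games were studied by Cover [6].

The closest results concern exact cancellation. Alon and Lovett [3] show that polynomially many random permutations support an exactly uniform mixture. Hayakawa, Lyons and Oberhauser [13] bound the number of samples whose convex hull contains a given point. For symmetric distributions in general position, Wendel [22] shows that this number is twice the dimension, which explains the endpoint $2n^2$. These results do not give the leakage that remains with fewer programs. Our factor $\sqrt{\ln(n^2/m)}$ has the shape familiar from Spencer's discrepancy theorem [19].

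The function $K$ comes from a calculation in the style of Gardner [9], which the Gaussian min-max theorem [10, 20] makes rigorous for Gaussian data. Transfers to other data are known for independent entries [12], for subgaussian features obeying a central limit theorem [15], and for ellipsoid fitting [14]. Permutation matrices are sparse, have dependent entries, and are not uniformly subgaussian after normalization. We combine the sample-by-sample replacement used in that literature with leave-one-out analysis [8] and Chatterjee's second-order Poincaré method [5]. The additional steps are to select the programs through auxiliary Gaussian variables, and to pass from an averaged objective to bounds on every entry and every program.

### 1.3 Plan of the paper

Section 2 reviews leakage games and the tools we cite. Section 3 defines the random game and states the results. Section 4 compares the optimal hidden choice with other defenses, and Section 5 concludes. All proofs are in Appendix A.

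## 2 Preliminaries

Limits are taken as $n\to\infty$, and *w.h.p.* means with probability tending to one. We write $t_+=\max(t,0)$, and $Z$ denotes a standard normal variable. The Euclidean norm is $|\cdot|$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

### 2.1 Leakage games with hidden choice

We follow [1]. A *channel* is a stochastic matrix $C(x,y)$ from secrets to observables. We take all pairs of secrets to be adjacent, so its *differential-privacy level* is
$$\mathbb V^{\rm DP}[C]=\max_y\ \ln\frac{\max_xC(x,y)}{\min_xC(x,y)}\in[0,\infty],$$
where $y$ ranges over the nonzero columns. Its *posterior Bayes vulnerability* under the uniform prior on $n$ secrets is $\frac1n\sum_y\max_xC(x,y)$.

A game assigns a channel $C_{da}$ to each defender's action $d$ and attacker's action $a$. A hidden mixed strategy $\delta$ yields $C_{\delta a}=\sum_d\delta(d)C_{da}$. The *value* of the DP-game is $\min_\delta\max_a\mathbb V^{\rm DP}[C_{\delta a}]$. The value of the QIF-game is defined in the same way from the vulnerability.

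### 2.2 Random permutation matrices

Let $\mathcal H$ be the space of $n\times n$ matrices with zero row and column sums, with the entrywise inner product. Its dimension is $N=(n-1)^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and $J$ the all-ones matrix.

Row and column permutations act irreducibly on $\mathcal H$. Hence an invariant vector is zero and an invariant symmetric operator is scalar. In particular, for a uniform permutation matrix $P$, the unit vector $b=(P-J/n)/\sqrt{n-1}$ satisfies $\mathbb Eb=0$ and $\mathbb Ebb^T=\mathrm{Id}/N$. We call $b$ a *permutation vector*.

Carlen, Lieb and Loss [4] show that a uniform permutation $\sigma$ satisfies $\mathbb E\prod_xf_x(\sigma(x))\le\prod_x(\frac1n\sum_yf_x(y)^2)^{1/2}$. For $z\in\mathcal H$ and $|\xi|\le1/(2\|z\|_\infty)$ this gives $\mathbb Ee^{\xi\langle z,P\rangle}\le e^{2\xi^2|z|^2/n}$. Therefore, for an absolute constant $C$,
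$$\Pr\Big[|\langle z,P\rangle|>C\big(|z|\sqrt{t/n}+t\|z\|_\infty\big)\Big]\le2e^{-t}.\tag{1}$$

### 2.3 Probabilistic tools

Besides the inequalities of Chernoff, Bernstein and McDiarmid, we use the following.

**(T1)** Chernoff bounds hold for the number of coordinates of a multinomial vector that lie above a threshold, and for the number that lie below it [7].

**(T2)** If $b_i$ are independent unit vectors in $\mathbb R^N$ with $\|\sum\mathbb Eb_ib_i^T\|\le a$, then $\Pr[\|\sum b_ib_i^T\|\ge t]\le N(ea/t)^t$ for $t\ge ea$ [21].

**(T3)** Let $f$ be a smooth Lipschitz function of a standard Gaussian vector $g$. Then $\|f-\mathbb Ef\|_q\le C\sqrt q\,\||\nabla f|\|_q$ for $q\ge1$ [17]. With $g'$ an independent copy of $g$, put
$$T=\int_0^1\mathbb E_{g'}\big\langle\nabla f(g),\nabla f(ug+\sqrt{1-u^2}\,g')\big\rangle\,du .$$
Then $X=f-\mathbb Ef$ satisfies $\mathbb E[X\phi(X)]=\mathbb E[T\phi'(X)]$ whenever $\phi'$ has polynomial growth. For any pair $(X,T)$ with this property and any $s>0$, the Wasserstein distance between $X$ and $sZ$ is at most $\mathbb E|T-s^2|/s$ [5, 16].

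**(T4)** Let $h,\theta$ range over compact convex sets, and let $f(h,\theta)$ be continuous and convex-concave. Let the matrix $G$ and the vectors $\xi,\xi'$ have independent standard normal entries. Put
$$V=\min_h\max_\theta\,[\theta^TGh+f],\qquad V'=\min_h\max_\theta\,\big[|h|\langle\xi,\theta\rangle+|\theta|\langle\xi',h\rangle+f\big].$$
Then $\Pr[|V-a|>t]\le2\Pr[|V'-a|\ge t]$ for all $a$ and all $t>0$ [10, 20].

## 3 Random DP-games

### 3.1 Definition of the modular-sum game

**Definition 1 (Random modular-sum game).** Let $\sigma_1,\dots,\sigma_m$ be independent uniform permutations of $\mathbb Z_n$, known to both players, and let $\eta\in(0,1]$. The secret is $x\in\mathbb Z_n$. The attacker chooses $a\in\mathbb Z_n$, and the defender chooses a program $d\le m$. The program returns $\sigma_d(x+a)$ with probability $\eta$, and a uniform value otherwise. We denote the value of the DP-game with hidden choice by $\varepsilon^*$.

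For $\eta<1$ each program is a relabeled randomized response, so every pure profile is differentially private, as [1] requires. The noiseless case $\eta=1$ generalizes the binary-sum game.

Let $P_d$ be the matrix of $\sigma_d$, and $P_\delta=\sum_d\delta(d)P_d$. Up to a shift of the rows, $C_{\delta a}=\eta P_\delta+(1-\eta)J/n$. Thus every attacker's strategy is optimal, and the problem lies with the defender.

### 3.2 The value of the game

For $k,\kappa>0$ and $j=1,2$, let
$$A_0=\Pr[Z>-\kappa],\quad A_j=\mathbb E(Z+\kappa)_+^j,\qquad B_0=\Pr[|Z|>k],\quad B_j=\mathbb E(|Z|-k)_+^j .$$

**Lemma 2 (The function $K$).** *For $0<\rho<2$, the equations*
$$B_0=\rho A_0,\qquad A_2B_2=A_0B_0\tag{2}$$
*have a unique solution $(k,\kappa)$. The function $K(\rho)=k\sqrt{A_2}/A_1$ is positive and continuous. It tends to $0$ as $\rho\to2$, and $K(\rho)\sim\sqrt{2\ln(1/\rho)}$ as $\rho\to0$.*

Let $\varphi(u)=u\ln u-u+1$. For $2n\ln n\le m<n^2$, let $u_-<1<u_+$ be the solutions of
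$$\varphi(u)=\frac nm\ln\frac{n^2}m .$$

**Theorem 3 (Value of the random DP-game).** *Fix $c>0$, and let $m$ and $\eta$ depend on $n$. The following hold w.h.p.*

1. *If $\eta=1$ and $m\le(2-c)n\ln n$, then $\varepsilon^*=\infty$.*
2. *If $m\ge(2+c)n\ln n$ and $m=o(n^2)$, then*
$$\varepsilon^*=(1+o(1))\ln\frac{1+\eta(u_+-1)}{1+\eta(u_--1)}.$$
3. *If $m/n^2\to\rho\in(0,2)$, then $\varepsilon^*=(2+o(1))\,\eta K(\rho)\sqrt{n/m}$.*
4. *If $m\ge(2-o(1))n^2$, then $\varepsilon^*=o(\eta/\sqrt n)$.*

The constants in Table 1 are obtained as follows. The roots of $\varphi(u)=1/2$ are about $0.1867$ and $2.1555$, and the logarithm of their ratio is about $2.446$. At $\rho=1$, (2) gives $k\approx0.438$, $\kappa\approx0.417$ and $K\approx0.657$.

**Corollary 4 (Value of the random QIF-game).** *Let $(2+c)n\ln n\le m\le n^{2-c}$. W.h.p., the QIF-game for Bayes vulnerability and the uniform prior has value*
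$$\tfrac1n\big(1+(1+o(1))\,\eta(u_+-1)\big).$$
*A single strategy attains both this estimate and that of Theorem 3(2).*

### 3.3 Finding the optimal strategies

Call a pair $e=(x,y)$ a *cell*, and let its *load* $X_e$ be the number of programs with $\sigma_d(x)=y$. The uniform strategy leaks because the loads fluctuate. With $m$ weights, the defender can correct roughly the $m$ most extreme of the $n^2$ loads, and no more. The numbers $u_\pm$ are the corresponding quantiles, relative to the mean load.

**Proposition 5 (Few programs).** *Let $(2+c)n\ln n\le m\le n^{2-c}$. W.h.p., up to additive errors $o(u_+-u_-)$:*

*(a) every $\delta$ satisfies $\sum_y\max_xP_\delta(x,y)\ge u_+$ and $\sum_y\min_xP_\delta(x,y)\le u_-$;*

*(b) for some $\delta$, all entries of $nP_\delta$ lie in $[u_-,u_+]$.*

When $m$ is close to $n^2$, the corrections interact and cannot be made cell by cell. Put
$$\operatorname{osc}(\delta)=n\max_y\big(\max_xP_\delta(x,y)-\min_xP_\delta(x,y)\big).$$

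**Proposition 6 (Many programs).** *Let $n^{2-o(1)}\le m\le(2-c)n^2$. W.h.p.,*
$$\min_\delta\operatorname{osc}(\delta)=(2+o(1))\,K(m/n^2)\sqrt{n/m}.$$

Here the strategy and the certificate of its optimality come from one smooth convex program, with two settings of its parameters.

## 4 Optimal hidden choice vs. other defenses

Every pure profile has level $\ln(1+n\eta/(1-\eta))$. This is also the value of the standard game with the same utility table, and of the DP-game with visible choice [1], for every $m$. All the dependence on $m$ in Theorem 3 is therefore due to hiding.

A defender might hide a uniform choice without solving the game. For $m\gg n\ln n$, the usual balls-and-bins estimates give him a level of order $\eta\sqrt{n\ln n/m}$. By Theorem 3, he loses only a constant factor when $m\le n^{2-c}$, but a factor of order $\sqrt{\ln n}$ when $m=\rho n^2$ with $0<\rho<2$.

Finally, a defender who may design the programs reaches level zero with the $n$ cyclic shifts. Unrelated noiseless programs need a factor $2\ln n$ more to give any finite guarantee, and $n^2$ of them still leak.

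## 5 Conclusion and future work

We have computed the value of a hidden choice among independently relabeled programs, between $2n\ln n$ and $2n^2$ programs. Beyond that range we have proved only the upper bound of Theorem 3(4). We also leave open the transition window at $2n\ln n$, the Bayes QIF-game for $m$ near $n^2$, and adjacency relations that are not complete.

## A Proofs

Throughout, $L=\ln n$. The positive constants $c'$ and $C$ may change from line to line.

### A.1 The main statements

**Proof for Lemma 2.** Let $Q(t)=\mathbb E[(Z-t)^2\mid Z>t]$. The conditional density of $Z-t$ is proportional to $e^{-tz-z^2/2}$ on $z>0$. So $Q$ is strictly decreasing, $Q(0)=1$, and $Q(-t)\sim t^2$ and $Q(t)\sim2/t^2$ as $t\to\infty$.

The second equation in (2) reads $Q(-\kappa)Q(k)=1$. It makes $\kappa$ a continuous increasing function of $k$, running from $0$ to $\infty$, with $\kappa=O(1+k)$. Along this curve $B_0/A_0$ decreases strictly from $2$ to $0$. This gives existence, uniqueness and continuity. As $\rho\to2$ we have $k,\kappa\to0$, so $K\to0$. As $\rho\to0$ we have $\sqrt{A_2}/A_1\to1$ and $B_0\sim\rho$, so $K\sim k\sim\sqrt{2\ln(1/\rho)}$. ∎

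We record an identity for later use. Integration by parts gives $\mathbb E[Z(Z+\kappa)_+]=A_0$ and $\mathbb E[|Z|(|Z|-k)_+]=B_0$. Hence $\kappa A_1=A_2-A_0$ and $kB_1=B_0-B_2$. By (2), $kB_1/\sqrt{B_2}=\sqrt\rho\,\kappa A_1/\sqrt{A_2}$, and so
$$F(\rho):=\frac{\sqrt\rho}{K(\rho)}=\frac{\sqrt\rho\,A_1}{k\sqrt{A_2}}=\frac{B_1}{\kappa\sqrt{B_2}}.\tag{3}$$

**Proof for Theorem 3 and Corollary 4.** In case 1, a cell has load zero with probability $p=(1-1/n)^m\ge n^{-2+c/2}$. Two cells both have load zero with probability at most $(1-\frac2n+\frac1{n(n-1)})^m=(1+o(1))p^2$. By Chebyshev's inequality, w.h.p. some cell has load zero. Its column of $P_\delta$ contains a zero and sums to one, for every $\delta$. Hence $\varepsilon^*=\infty$.

Suppose next that $(2+c)n\ln n\le m\le n^{2-c}$. For any channel, $e^{\mathbb V^{\rm DP}}$ is at least the sum of the column maxima divided by the sum of the column minima. Also, $u_-$ is bounded away from zero, and $u_+-1$ and $1-u_-$ have the same order. Proposition 5 therefore gives case 2 in this range, and Corollary 4.

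Each column of $P_\delta$ has mean $1/n$, so
$$\ln(1+\eta\operatorname{osc}(\delta))\le\mathbb V^{\rm DP}[C_{\delta a}]\le-\ln(1-\eta\operatorname{osc}(\delta)),$$
where the second inequality assumes $\operatorname{osc}(\delta)<1$. Proposition 6 now gives case 3. It also gives case 2 when $m=n^{2-o(1)}$, since then $u_\pm-1\sim\pm K(m/n^2)\sqrt{n/m}$. Passing to subsequences on which $\ln m/\ln n$ converges covers all of case 2.

Case 4 follows from case 3, because additional programs cannot increase the value and $K(\rho)\to0$ as $\rho\to2$. ∎

### A.2 Few programs

Put $\lambda=m/n$, $D=\sqrt{\lambda L}$ and $\Delta=\ln(n^2/m)\in[cL,L]$. For weights $w_d\ge0$, write $X^w=\sum_dw_dP_d$.

For fixed $\beta\in[1/2,3/2]$, let $x_-<\lambda<x_+$ solve $\lambda\varphi(x/\lambda)=\beta\Delta$. Since $\beta\Delta/\lambda\le3/4$,
$$x_\pm=\Theta(\lambda),\qquad|x_\pm-\lambda|=\Theta(D),\qquad x_\pm=\lambda u_\pm+O(|\beta-1|D).$$
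It thus suffices to prove (a) for each $\beta<1$ and (b) for each $\beta>1$, with $x_\pm/\lambda$ in place of $u_\pm$ and errors $o(D/\lambda)$.

**Proof for Proposition 5(a).** Let $W_+=\{e:X_e\ge x_+\}$ and $W_-=\{e:X_e\le x_-\}$. Let $p_\pm$ be the probability that $1+\mathrm{Poisson}(\lambda)$ satisfies the respective inequality. By Stirling's formula, both $p_\pm$ and $\Pr[e\in W_\pm]$ equal $e^{-\beta\Delta}n^{o(1)}$. In particular $np_\pm\ge\lambda n^{c'}$.

We claim that w.h.p. every program passes through $(1+o(\lambda^{-1/2}))np_\pm$ cells of $W_\pm$. Condition on $\sigma_d$, which we may take to be the identity. Reveal the other permutations row by row, for $x=1,\dots,\lceil n/2\rceil$.

Before row $x$, the number $M_x$ of them that have not used the value $x$ has law $\mathrm{Bin}(m-1,\frac{n-x+1}n)$. Given the past, $X_{(x,x)}-1$ has law $\mathrm{Bin}(M_x,\frac1{n-x+1})$. Except with probability $e^{-c'L^2}$, the mean of this law is $\lambda(1+O(L/\sqrt m))$. In that case, by Stirling's formula, its mass at any $j$ with $|j-\lambda|\le LD$ is the $\mathrm{Poisson}(\lambda)$ mass times
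$$\exp O\Big(\frac{L^2D}{\sqrt m}+\frac{L^2(D^2+j)}m\Big)=1+O(L^3/\sqrt n).$$
Both laws give mass at most $e^{-c'L^2}$ to the other values of $j$. So each successive cell lies in $W_\pm$ with conditional probability $(1+O(L^3/\sqrt n))p_\pm$.

Apply Chernoff's bound to this half of the rows and, by symmetry, to the other half. The relative error is $O(L^3/\sqrt n+L/\sqrt{np_\pm})=o(\lambda^{-1/2})$, except with probability $e^{-c'L^2}$. A union bound over $d$ proves the claim.

Consequently, all weights with $\sum_dw_d=m$ satisfy
$$\sum_{e\in W_\pm}X^w_e=(1+o(\lambda^{-1/2}))\sum_{e\in W_\pm}X_e .$$
So the average of $X^w-\lambda$ over $W_+$ is at least $x_+-\lambda-o(D)$. By (T1), w.h.p. each column contains $(1+o(1))|W_+|/n$ cells of $W_+$. Every column maximum of $X^w-\lambda$ is nonnegative, so the average of these maxima is also at least $x_+-\lambda-o(D)$. The same argument with $W_-$ bounds the minima. ∎

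**Proof for Proposition 5(b).** *Case $\lambda\le L^{10}$.* Here $\Delta\sim L$. Call $e$ *bad* if $X_e\notin[x_-,x_+]$, and let $\hat X_e$ be the point of this interval nearest to $X_e$. Give a program weight $\hat X_e/X_e$ if it passes through exactly one bad cell $e$, and weight $1$ otherwise. Since $\lambda\ge(2+c)L$ and $\varphi(0)=1$, Chernoff's bound shows that w.h.p. all loads are $\Theta(\lambda)$. The weights are then bounded.

For a fixed number $r$ of distinct cells $e_j$ and bounded $\xi_j$,
$$\mathbb E\exp\sum_j\xi_jP(e_j)=1+\frac1n\sum_j(e^{\xi_j}-1)+O(n^{-2}).$$
Taking $\xi_j=\ln(x_\pm/\lambda)$ shows that all $r$ cells are bad with probability at most $n^{-r\beta+o(1)}$. This remains true after conditioning on $r$ of the permutations.

W.h.p. no two cells share five programs, since $n^4m^5(n(n-1))^{-5}\to0$. Suppose that $4r$ programs through some cell $e$ each meet a bad cell other than $e$. Then we can select $r$ of them and $r$ distinct bad cells, one on each. The expected number of such configurations is at most $n^2\lambda^rn^rn^{-r\beta+o(1)}$, which tends to zero for $r>2/(\beta-1)$.

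Hence w.h.p. $X^w_e=\hat X_e+O(1)$ for all $e$. There are w.h.p. at most $n^{2-\beta+o(1)}$ bad cells, so $\sum_dw_d=m+o(n)$. Normalizing $w$ proves (b).

*Case $\lambda>L^{10}$.* We correct the loads with fresh programs, as in one step of the golfing scheme [11]. Reserve $m_2=\lfloor m/L\rfloor$ programs and give weight $1$ to the others. Let $E$ be the sum of $P_d-J/n$ over the unreserved programs. Let $z$ be $E$ minus its entrywise truncation to $[-\sqrt{2\beta\lambda\Delta},\sqrt{2\beta\lambda\Delta}]$.

By Bernstein's inequality, $\Pr[z_e\ne0]\le e^{-(\beta-o(1))\Delta}$. Thus w.h.p. $z$ has at most $mn^{-c'}$ nonzero entries, and all are $O(D)$. By (T1), each row and column contains $o(n)$ of them, so $\|\Pi z-z\|_\infty=o(D)$.

Fix such a $z$, and give each reserved program the weight
$$w_d=1-\frac{n-1}{m_2}\langle\Pi z,P_d\rangle .$$
The sum of $w_d(P_d-J/n)$ over the reserved programs has mean $-\Pi z$. By (1), except with probability $n^{-10}$,
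$$|w_d-1|\le C\big(L^2n^{-c'}+L^{5/2}\lambda^{-1/2}\big)=o(1).$$
Truncating the weights to $[0,2]$ therefore changes each entry of that mean by $o(1)$.

Each entry of the sum now consists of $m_2$ independent terms, bounded by $2$ and of variance at most $4/n$. W.h.p. all entries are within $O(\sqrt\lambda+L)=o(D)$ of their means. Hence all entries of $\sum_{d\le m}w_d(P_d-J/n)$ have absolute value at most $\sqrt{2\beta\lambda\Delta}+o(D)$. Since $\sum_dw_d\sim m$ and $|x_\pm-\lambda|\sim\sqrt{2\beta\lambda\Delta}$, this proves (b). ∎

### A.3 Many programs: a smooth convex program

Let $\rho=m/n^2$, $\Lambda=L/\rho$, $\nu=\Lambda^{-2}$ and $F=F(\rho)$. By Lemma 2, $c'\Lambda^{-1/2}\le F\le C$, so $\nu=o(F)$. Changing $m$ by a factor $1+o(1)$ changes $F$ by such a factor.

Let $q=2\lceil L\rceil$. A quantity is *tame* if its $L^q$ norm is at most $n^{o(1)}$, and *negligible* if that norm is at most $n^{-c'}$. We write $X\approx Y$ if $X-Y$ is negligible. Note that $|X|\le2\|X\|_q$ w.h.p., and that a maximum over $O(n^2)$ variables costs only a constant factor in $L^q$.

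**The objective.** We smooth the problem of minimizing $\|h\|_1$ over $\mathcal H$ subject to $\langle h,b\rangle\ge1$ for the permutation vector $b$ of each program. Fix a smooth $\omega$ with $\omega'>0$, equal to $e^x$ for $x\le0$ and to $2-x^{-1/2}$ for $x\ge4$. Define
$$\psi(t)=\sqrt{t^2+\nu^2}-\nu+\tfrac\mu2t^2,\qquad\ell(t)=\nu\int_{-\infty}^{S(1-t)/\nu}\omega(x)\,dx,$$
where $(\mu,S)$ is either $(\Lambda^{-2},\Lambda^4)$ or $(\Lambda^{-45},\Lambda^2)$. Then $\mu\le\psi''\le2\Lambda^2$, the functions $\psi''',\ell',\ell'',\ell'''$ have tame uniform bounds, and
$$|t|-\nu\le\psi(t)\le|t|+\tfrac\mu2t^2,\qquad S(1-t)_+\le\ell(t)\le\nu+2S(1-t)_+.\tag{4}$$

**Selecting the programs.** Fix $r\in[0,1]$; all estimates will be uniform in $r$. Take a *pool* of $M=\lceil e^{L^2}\rceil$ independent vectors $b_i$. With probability $r$, a vector is uniform on the unit sphere of $\mathcal H$, and otherwise it is a permutation vector. We call these the two *types*.

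Let $g_1,\dots,g_M$ be standard normals, independent of each other and of the pool. Define $\tau\le2L$ by $M\Pr[Z>\tau]=m$. Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Being nonnegative with bounded second derivative, it satisfies $\chi'^2\le C\chi$. Put
$$w_i=\chi(L^2(g_i-\tau)),\qquad I=\{i:g_i>\tau\},\qquad I_1=\{i:g_i\ge\tau+L^{-2}\}.$$
Both sets have size $(1+O(1/L))m$, in expectation and w.h.p.

Let $h$ be the minimizer over $\mathcal H$ of
$$\Phi(h)=\sum_e\psi(h_e)+\sum_{i\in I}w_i\ell(\langle h,b_i\rangle).$$
Let $R$ be the inverse Hessian at $h$, so that $\|R\|\le1/\mu$. Write $t_i=\langle h,b_i\rangle$, $\theta_i=-w_i\ell'(t_i)\in[0,2S]$ and $c_i=w_i\ell''(t_i)$. Stationarity gives
$$\Pi\psi'(h)=\sum_i\theta_ib_i,\qquad\sum_eh_e\psi'(h_e)=\sum_i\theta_it_i.\tag{5}$$
By irreducibility, there are numbers $s,\gamma\ge0$ with
$$\mathbb Eh=0,\qquad\mathbb Ehh^T=s^2\,\mathrm{Id},\qquad\mathbb ER=\gamma\,\mathrm{Id}.$$
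Both are tame, since $\|R\|\le1/\mu$ and $\mu|h|^2/2\le\Phi(0)$.

For a cell $e$, let $b_e$ be the projection onto $\mathcal H$ of its coordinate vector, and put $w_e=1$. Then $\sum_eb_eb_e^T=\mathrm{Id}$. We can write $\Phi=\sum_jw_jf_j(t_j)$, where $j$ ranges over the cells and $I$, $t_j=\langle h,b_j\rangle$, and $f_j$ is $\psi$ or $\ell$.

**A good event.** Let $v$ be an independent vector of either type. By (T2), and by (1) or concentration on the sphere, the event
$$|I|\le2m,\qquad\Big\|\sum_jb_jb_j^T\Big\|\le2L^3,\qquad\max_j|\langle v,Rb_j\rangle|\le n^{-1/3}\tag{6}$$
fails with probability at most $e^{-L^3/2}$. Every quantity below, with its first two derivatives in $g$, is always bounded by $(n+|I|)^C$. So the failure of (6) contributes less than any power of $1/n$ to $L^q$ norms, and we may assume (6) when estimating them.

On (6), $\nabla\Phi$ has a tame Lipschitz constant. Moreover $\mathbb E|\nabla\Phi(0)|^2=\ell'(0)^2\,\mathbb E\sum_iw_i^2\ge m/2$. Hence $1/s$ is tame.

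**Concentration.** Let $X$ be one of these quantities, and let $\mathbb E_g$ average over $g$ only. Replacing $b_i$ affects $X$ only if $i\in I$, so it changes $\mathbb E_gX$ by at most $n^C/M$. McDiarmid's inequality shows that $\|\mathbb E_gX-\mathbb E[X\mid v]\|_q$ is less than any power of $1/n$. Together with (T3), this gives
$$\|X-\mathbb E[X\mid v]\|_q\le C\sqrt L\,\||\nabla_gX|\|_q+1/n.\tag{7}$$

**Lemma 7 (An independent vector).** *Let $\zeta=\langle h,v\rangle$. Then $\langle v,Rv\rangle\approx\gamma$ and $\|\zeta\|_q\le s\sqrt q+1$. Moreover, $\zeta$ can be coupled with $sZ$ so that $\|\zeta-sZ\|_2\le n^{-c'}$.*

*Proof.* Let dots denote derivatives along a unit direction in $g$. The vectors $\dot w,\ddot w$ are supported on $I$, and $|\dot w|$ and $\sum_i|\ddot w_i|$ are tame. Differentiating $\nabla\Phi(h)=0$ twice gives
$$\dot h=-\sum_{i\in I}\dot w_i\ell'(t_i)\,Rb_i,\qquad\ddot h=-\sum_j\big(\ddot w_jf_j'+2\dot w_jf_j''\dot t_j+w_jf_j'''\dot t_j^2\big)Rb_j.\tag{8}$$

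On (6), and uniformly in the direction, $|\dot h|$ and $\sum_j\dot t_j^2$ are tame. So the coefficients in $\ddot h$ have a tame sum of absolute values. By the last condition in (6), $\ddot\zeta$ is negligible. Thus $|\nabla_g\zeta|$ is tame, and the operator norm of $\nabla_g^2\zeta$ is negligible.

The derivative of $\langle v,Rv\rangle$ is $-\sum_j(\dot w_jf_j''+w_jf_j'''\dot t_j)\langle v,Rb_j\rangle^2$. The coefficients have tame Euclidean norm, and $\sum_j\langle v,Rb_j\rangle^4$ is negligible. The first claim follows from (7).

Apply (T3) to $\zeta$, conditionally on the pool and $v$. By Hölder's inequality, $\||\nabla_gT|\|_{q/2}\le n^{-c'}$. Also $\mathbb E_g\zeta\approx0$ and $\mathbb E_gT=\mathrm{Var}_g\zeta\approx s^2$. Hence $\|T-s^2\|_{q/2}\le n^{-c'}$.

The identity in (T3) holds unconditionally for $X=\zeta-\mathbb E_g\zeta$. Taking $\phi(x)=x^{q-1}$ gives $\|X\|_q^2\le q\|T\|_{q/2}$, which proves the second claim. The Wasserstein bound gives a coupling with $\|\zeta-sZ\|_1\le n^{-c'}$. Interpolating with the tame $L^4$ norms proves the third. ∎

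Let a superscript $(i)$ denote the problem with $w_i$ set to zero, and put $\zeta_i=\langle h^{(i)},b_i\rangle$.

**Lemma 8 (Removing one program).** *Condition on the type of $b_i$ and on any value $g_i>\tau$. Then $t_i\ge\zeta_i$, and*
$$t_i\approx\zeta_i+\gamma\theta_i,\qquad\min\Phi-\min\Phi^{(i)}\approx w_i\ell(t_i)+\tfrac\gamma2\theta_i^2,\qquad c_i\langle b_i,Rb_i\rangle\approx\frac{\gamma c_i}{1+\gamma c_i}.$$
*Let $\vartheta(z,w)\ge0$ solve $\vartheta=-w\ell'(z+\gamma\vartheta)$. The expectations of the last two right-hand sides, and of $\theta_it_i$, change negligibly if we replace $\theta_i$ by $\vartheta(sZ,w_i)$ and $t_i$ by $sZ+\gamma\vartheta(sZ,w_i)$.*

*Proof.* The pair $(\Phi^{(i)},b_i)$ has the law of $(\Phi,v)$ conditioned on $g_i\le\tau$, an event of probability $1-m/M$. So (6) and Lemma 7 apply to it, up to a factor $1+o(1)$ in the norms.

We have $\nabla\Phi^{(i)}(h)=\theta_ib_i$ and $\nabla\Phi^{(i)}(h^{(i)})=0$. Strict convexity gives $t_i\ge\zeta_i$.

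Put $\tilde h=h^{(i)}+\theta_iR^{(i)}b_i$ and $a_j=\langle b_j,R^{(i)}b_i\rangle$ for $j\ne i$. By Taylor's formula, $\nabla\Phi^{(i)}(\tilde h)-\theta_ib_i$ is a combination of the $b_j$ whose coefficients are at most a tame multiple of $a_j^2$. By (6) its norm is negligible. Strong convexity then shows that $|h-\tilde h|$ is negligible, which gives the first estimate.

It follows that all $t_j$ with $j\ne i$ change by a uniformly negligible amount on the segment from $h^{(i)}$ to $h$. So does the Hessian of $\Phi^{(i)}$, in operator norm. Taylor's formula gives the second estimate, and the Sherman–Morrison formula gives the third.

Finally, $\theta\mapsto\theta+w\ell'(z+\gamma\theta)$ has slope at least one. Hence $\theta_i\approx\vartheta(\zeta_i,w_i)$, and $\vartheta$ has a tame Lipschitz constant in $z$. The three expressions have derivatives in $(t,\theta)$ bounded by a tame multiple of $1+|t|$. The coupling of Lemma 7 completes the proof. ∎

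Since $\mathbb E|I|=m$, summing $q$-th moments over $i$ gives
$$\big\|\max_{i\in I}|\zeta_i|\big\|_q\le C\sqrt L\,(1+s),\qquad\max_{i\in I}|t_i-\zeta_i-\gamma\theta_i|\approx0.\tag{9}$$

**Lemma 9 (The optimal value).** *For $r=0$, $\min\Phi=(1+o(1))Fn^2$, both w.h.p. and in expectation.*

*Proof.* The derivative of $\min\Phi$ along a unit direction in $g$ is $\sum_i\dot w_i\ell(t_i)$, which is at most $n^{1+o(1)}$ in absolute value on (6). By (7), $n^{-2}\min\Phi\approx n^{-2}\,\mathbb E\min\Phi$ for every $r$.

The derivative of $\mathbb E\min\Phi$ in $r$ is the sum over $i$ of the difference between the means of $\min\Phi-\min\Phi^{(i)}$ for the two types of $b_i$. The numbers $s,\gamma$ are common to both types. By Lemma 8, the derivative is at most $mn^{-c'}$ in absolute value. It thus suffices to prove the estimate w.h.p. for $r=1$.

For $m'\sim m$ spherical vectors, define
$$\mathcal L(m',U,S')=\min_{h\in\mathcal H,\ |h|\le Un}\ \max_{\theta\in[0,S']^{m'}}\Big[\|h\|_1+\sum_i\theta_i(1-\langle h,b_i\rangle)\Big].$$
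Condition on $g$. By (4), for a large tame $U$ and a large constant $U_0$,
$$\mathcal L(|I_1|,U,S)-\nu n^2\le\min\Phi\le\mathcal L(|I|,U_0,2S)+O(\nu n^2).$$
We show that w.h.p. both instances satisfy $n^{-2}\mathcal L\approx F(m'/n^2)$. In the rest of this proof, $\approx$ denotes an error that is w.h.p. at most $n^{-c'}$, and $\rho,k,\kappa,F$ refer to $m'$. By the proof of Lemma 2, $k$ and $\kappa$ lie in $[c',C\sqrt L]$, and $1/B_2$ is tame.

Write $b_i=\Pi G_i/|\Pi G_i|$ with $G_i$ standard Gaussian in $\mathbb R^{n\times n}$. W.h.p. all $|\Pi G_i|$ equal $(1+O(n^{-1/2}))n$. Replacing $b_i$ by $G_i/n$ therefore changes $n^{-2}\mathcal L$ negligibly. By (T4), it remains to evaluate the min-max of
$$\Psi(h,\theta)=\|h\|_1+\sum_i\theta_i+\frac{|h|}n\langle\xi,\theta\rangle+\frac{|\theta|}n\langle\xi',h\rangle .$$

We exhibit an approximate saddle point. Let
$$\theta_i^*=\frac{(\xi_i+\kappa)_+}{k\sqrt{\rho A_2}},\qquad h^*=-\Pi\,\frac{\operatorname{sgn}(\xi')(|\xi'|-k)_+}{\kappa\sqrt{B_2}},$$
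with the numerator of $h^*$ taken entrywise. Its entries are independent and centered, and $\mathcal H$ has codimension $2n-1$. So the projection moves the vector by only $n^{1/2+o(1)}$. Chebyshev's inequality, (2) and (3) give
$$\frac{\sum_i\theta_i^*}{n^2}\approx F,\qquad\frac{|\theta^*|}n\approx\frac1k,\qquad\frac{\langle\xi,\theta^*\rangle}{n^2}\approx\frac{\sqrt{B_2}}k,$$
$$\frac{\|h^*\|_1}{n^2}\approx F,\qquad\frac{|h^*|}n\approx\frac1\kappa,\qquad\frac{\langle\xi',h^*\rangle}{n^2}\approx-\frac{\sqrt{\rho A_2}}\kappa .$$
Both points are feasible, since also $\max_i\theta_i^*\le C\sqrt\Lambda$ w.h.p. By the Cauchy–Schwarz inequality, for all $h$ and all $\theta\ge0$,
$$\|h\|_1+\frac{\langle\xi',h\rangle}k\ge-\frac{|h|}k\Big(\sum_e(|\xi'_e|-k)_+^2\Big)^{1/2},\qquad\sum_i\theta_i\Big(1+\frac{\xi_i}\kappa\Big)\le\frac{|\theta|}\kappa\Big(\sum_i(\xi_i+\kappa)_+^2\Big)^{1/2}.$$
Divided by $n$, the two square roots are $\approx\sqrt{B_2}$ and $\approx\sqrt{\rho A_2}$. The terms proportional to $|h|$ thus cancel in $\Psi(h,\theta^*)$, and those proportional to $|\theta|$ cancel in $\Psi(h^*,\theta)$. Since $|h|/n$ and $|\theta|/n$ are tame,
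$$\min_h\Psi(h,\theta^*)\ge(F-n^{-c'})n^2,\qquad\max_\theta\Psi(h^*,\theta)\le(F+n^{-c'})n^2 .\qquad∎$$

### A.4 Many programs: the two bounds

**Proof for Proposition 6.** Take $r=0$. The claimed value is $(2+o(1))/(F\sqrt n)$. We prove the lower bound for the programs in $I_1$ and the upper bound for those in $I$. This suffices: given $g$, the programs are independent and uniform, so we may run the construction with $(1\pm L^{-1/2})m$ in place of $m$ and use monotonicity in the set of programs.

*Lower bound.* Take $(\mu,S)=(\Lambda^{-2},\Lambda^4)$. We first show that $\gamma'=2\Lambda^2\gamma$ is bounded away from zero.

Let $\rho'=m/N$. Let $w$ have the law of $w_i$ given $i\in I$, independently of $Z$. Put $u=\gamma\vartheta(sZ,w)\ge0$ and $p=-\rho'\gamma\,\mathbb E\,\partial_z\vartheta(sZ,w)$. Implicit differentiation gives $-\gamma\partial_z\vartheta=\gamma w\ell''/(1+\gamma w\ell'')$, with $\ell''$ evaluated at $z+\gamma\vartheta$.

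Since $R$ inverts the Hessian,
$$N=\sum_e\psi''(h_e)\langle b_e,Rb_e\rangle+\sum_{i\in I}c_i\langle b_i,Rb_i\rangle .$$
The first sum is at most $2\Lambda^2\operatorname{tr}R$. Taking expectations and using Lemma 8, we get $p\ge1-\gamma'-o(1)$.

By (5), $\sum_i\theta_it_i\le2\Lambda^2|h|^2$. Since $1/s$ is tame, Lemma 8 gives $\rho'\,\mathbb E[u(sZ+u)]\le(\gamma'+o(1))s^2$. Integration by parts gives $-\rho'\,\mathbb E[sZu]=ps^2$. Hence $\rho'\,\mathbb Eu^2\le(p+\gamma'+o(1))s^2$. As $u\ge0$ and $\mathbb E(-Z)_+^2=1/2$, we also have $ps\le\rho'\sqrt{\mathbb Eu^2/2}$. Together,
$$p^2\le\frac{\rho'}2\big(p+\gamma'+o(1)\big).$$
If $\gamma'\to0$ along a subsequence, then $1-o(1)\le p\le\rho'/2+o(1)$, which contradicts $\rho\le2-c$. So $\gamma\ge c'\Lambda^{-2}$.

Lemma 9 and $\mu|h|^2/2\le\min\Phi$ give $s\le C\Lambda$. By (9), w.h.p. every $i\in I$ satisfies $t_i\ge\gamma\theta_i-C\Lambda^{3/2}$. If $i\in I_1$ had $t_i\le1$, then $\theta_i\ge S$, and so $t_i\ge c'\Lambda^2-C\Lambda^{3/2}>1$, a contradiction. Thus $t_i>1$ for all $i\in I_1$.

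The columns of $h$ sum to zero, so every strategy $\delta$ on $I_1$ satisfies
$$\sqrt{n-1}\le\langle h,P_\delta\rangle\le\frac{\|h\|_1\operatorname{osc}(\delta)}{2n}.$$
By (4) and Lemma 9, $\|h\|_1\le(1+o(1))Fn^2$. This proves the lower bound.

*Upper bound.* Take $(\mu,S)=(\Lambda^{-45},\Lambda^2)$. We first show that $\mu\|h\|_\infty=o(1)$ w.h.p. The $L^q$ norm $Y$ of a single entry $h_e$ does not depend on $e$, and it is tame by (7) and (8).

Since $\omega(x)^2\le C(1+x_+)^{3/2}\omega'(x)$ and $t_i\ge\zeta_i$,
$$\ell'(t_i)^2\le C\Lambda^4(1+|\zeta_i|)^{3/2}\ell''(t_i).$$
Also $\sum_ic_i\langle b_e,Rb_i\rangle^2\le\langle b_e,Rb_e\rangle\le1/\mu$. Using (8) and $\chi'^2\le C\chi$, we obtain
$$|\nabla_gh_e|^2\le CL^4\Lambda^4\mu^{-1}\max_{i\in I}(1+|\zeta_i|)^{3/2}.$$
By (7) and (9), $Y\le C\Lambda^5\mu^{-1/2}(1+s)^{3/4}$.

By (4) and Lemma 9, $\mathbb E|h_e|\le C$. Hölder's inequality then gives
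$$s^2\le2\,\mathbb Eh_e^2\le CY^{q/(q-1)}\le C(1+Y).$$
Therefore $Y\le C\Lambda^5\mu^{-1/2}(1+Y)^{3/8}$, and so $Y\le C\Lambda^8\mu^{-4/5}=C\Lambda^{44}$. This proves that $\mu\|h\|_\infty=o(1)$ w.h.p.

It follows that $|\psi'(h_e)|\le1+o(1)$ for every cell. The row means $\frac1n\sum_y\psi'(h_{xy})$ have a common expectation, and by (8) their gradients are at most $n^{-1/2+o(1)}$. By (7), w.h.p. they differ from each other by $o(1)$. So any two entries in one column of $\Pi\psi'(h)$ differ by at most $2+o(1)$.

By convexity, $\psi(h_e)\le h_e\psi'(h_e)$ and $w_i\ell(t_i)\le\nu+\theta_i(1-t_i)$. Summing, and using (5) and Lemma 9,
$$\sum_i\theta_i\ge\min\Phi-\nu|I|=(1-o(1))Fn^2 .$$
Let $\delta(i)=\theta_i/\sum_j\theta_j$. By (5), $P_\delta-J/n=\sqrt{n-1}\,\Pi\psi'(h)/\sum_j\theta_j$. Hence $\operatorname{osc}(\delta)\le(2+o(1))/(F\sqrt n)$, as required. ∎
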